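# Quantum structure learning of Ising models: an exponential query advantage on succinct graph families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the quantum advantage for learning the graph of a Markov random field from classical samples can be exponential, if the graph lies in a known family with a short description. We consider Ising models on $n$ variables with constant width and constant minimum coupling, and assume quantum query access to the table of samples. The couplings are otherwise arbitrary, and no high-temperature condition is needed. For every family of graphs with metric entropy $h$, the neighborhoods of all but a small constant fraction of the vertices can be learned with $O((1+h)^2\log n)$ queries. In particular, a Cayley graph of a known group is learned exactly with $O(\log^3 n)$ queries, whereas classical algorithms need $\Omega(\sqrt n)$ queries on $\mathbb Z_2^k$. For abelian groups we also achieve run time $n^{O(1/\log\log n)}$, not counting the loading of the samples. This exponent is optimal up to a constant factor unless quantum algorithms learn $k$-bit parities with constant noise in time $2^{o(k/\log k)}$. With three-body interactions, even Cayley graphs require $\Omega(n^{1/3})$ quantum queries.

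## I. Introduction

Quantum algorithms for data analysis often inherit the quadratic speedup of Grover search [1]. Exponential speedups, such as Simon's [2], usually depend on an exact algebraic promise about the input. Statistical data rarely satisfy such a promise, so it is natural to ask how large the advantage can be for a standard statistical task.

One such task is structure learning of a Markov random field (MRF): given samples, find the graph of interactions. For Ising models with constant parameters, $O(\log n)$ samples and time $\widetilde O(n^2)$ suffice at every temperature [3–6]. The Sparsitron of Klivans and Meka extends this to $r$-wise MRFs in time $n^{O(r)}$ [5].

Zhao, Yang and Rebentrost [7] studied the task with quantum query access to classical samples. Building on the Quantum Sparsitron [8], they obtained time $\widetilde O(n^{(r+1)/2})$ for bounded-degree $r$-wise MRFs. For an Ising model this is $\widetilde O(\sqrt n)$ per neighborhood. The earlier quantum speedups for this task that we know of are all polynomial.

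In this paper we keep the access model of Ref. [7] and ask how the cost depends on the family of candidate graphs. The family is often small. In an image or a time series, for example, each site may interact with the sites at a few unknown offsets. The graph is then a Cayley graph and is described by $O(\log n)$ bits, although its couplings may all be different. In the following statements, the width and the minimum coupling are constants.

**Theorem 1 (Arbitrary graph families, informal).** *Suppose the graph of an Ising model lies in a known family whose metric entropy at scale $\epsilon/8$ is $h$, for a constant $\epsilon$. Then all but $\epsilon n$ neighborhoods can be learned from $O(\log n)$ samples with $O((1+h)^2\log n)$ quantum queries. With polynomially many samples, the entropy at scale $2\epsilon$ is a lower bound up to a factor $O(\log n)$.*

The exact statement and proof are given in Theorem 5. That algorithm need not be efficient in time. For abelian groups we also control the time.

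**Theorem 2 (Abelian Cayley graphs, informal).** *If the graph of an Ising model is a Cayley graph of a known finite abelian group, it can be recovered exactly in time $n^{O(1/\log\log n)}$, given the sample oracle. Alternatively, it can be recovered with $\mathrm{polylog}(n)$ samples, queries and quantum gates, and classical time $n^{o(1)}$.*

The exact statement and proof are given in Theorem 6. Three lower bounds complete the picture.

**Theorem 3 (Lower bounds, informal).** *For learning Cayley graphs from any number of samples, the following hold.*

1. *Classical algorithms for Ising models need $\Omega(\sqrt n)$ queries on $\mathbb Z_2^k$, and $\Omega(\sqrt{n/\log n})$ queries on cyclic groups of prime order.*
2. *For suitable constant couplings, a quantum algorithm on $\mathbb Z_2^{k+1}$ with run time $T$ solves learning parity with noise (LPN), in dimension $k$ and with constant noise, in time $\mathrm{poly}(T,k)$.*
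3. *For 3-wise MRFs on $\mathbb Z_3^k$, quantum algorithms need $\Omega(n^{1/3})$ queries.*

The exact statements and proofs are given in Theorems 7, 8 and 9.

The closest earlier work concerns hidden shifts. Ettinger and Høyer [9] found a hidden shift from logarithmically many Fourier samples, and the hidden subgroup problem has polylogarithmic query complexity in every finite group [10]. May, Schlieper and Schwinger [11] showed that processing noisy Simon samples is equivalent to LPN. A very recent preprint [12] obtains a superpolynomial speedup for a noisy hidden shift on a cyclic group, using a Fourier measurement followed by products of samples. When our graph is a perfect matching, the problem is a noisy hidden shift, and we claim no novelty for that measurement. Belovs and Rosmanis [13] proved an $\Omega(n^{1/3})$ bound for a three-part hidden shift problem, and Theorem 9 is its counterpart for MRFs. Metric entropy also governs the estimation of an Ising model from one fully read sample [14].

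Structure learning adds two difficulties to shift finding. First, a large correlation need not indicate an edge, and correlations may have either sign and may not decay. We therefore let every vertex run its own sparse regression, in superposition, and search for structure in the residuals. Second, we have no control over the distribution of Fourier samples at low temperature. We therefore give a variant of the Blum–Kalai–Wasserman (BKW) algorithm [15] that finds a large Fourier coefficient of an arbitrary distribution. In addition, our reduction from LPN applies to all algorithms with coherent access to the data, whether or not they use Fourier sampling.

Section II fixes the notation. Section III reduces structure learning to a search problem. Sections IV and V solve that problem for arbitrary families and for abelian groups. Section VI proves the lower bounds, and Section VII concludes. Three quoted results are stated in the Appendix.

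## II. Notations and preliminaries

We write $\log$ for the logarithm in base 2. The vertex set $V$ has size $n$, and $N(u)$ is the set of neighbors of $u$.

**Definition 1 (Class of models).** Let $0<\eta\le\lambda$. A $(\lambda,\eta)$-Ising model is a distribution on $\{-1,1\}^V$ of the form

$$\mathbb P[Z=z]\propto\exp\Big(\sum_{\{u,v\}}J_{uv}z_uz_v+\sum_u\theta_uz_u\Big),$$

where $|\theta_u|+\sum_v|J_{uv}|\le\lambda$ for all $u$, and every nonzero $J_{uv}$ has $|J_{uv}|\ge\eta$. The edges of its graph are the pairs with $J_{uv}\ne0$. The degree is at most $d:=\lfloor\lambda/\eta\rfloor$.

The parameters $\lambda,\eta$ and an accuracy $\epsilon\in(0,1/2)$ are known constants, on which asymptotic notation may depend.

**Definition 2 (Quantum access to samples).** Let $Z^{(1)},\dots,Z^{(M)}$ be independent samples. A *position* is a pair $(m,u)$. A quantum query applies

$$|m,u,b\rangle\mapsto\big(Z^{(m)}_u\big)^b\,|m,u,b\rangle,\qquad b\in\{0,1\}.$$

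A classical query reads one position. Run time counts queries, elementary gates and classical operations.

This is equivalent to writing $Z_u^{(m)}$ into a qubit. Our algorithms only need a superposition over $u$, as in Ref. [7]. An algorithm must succeed with probability at least $2/3$ over the samples and its own randomness.

**Definition 3 (Metric entropy).** For graphs $G,G'$ on $V$, let $\operatorname{dist}(G,G')$ be the fraction of vertices whose neighborhoods in $G$ and $G'$ differ. For a family $\mathcal G$, let $h_\epsilon(\mathcal G)$ be the logarithm of the largest size of a subfamily with pairwise distances greater than $\epsilon$.

If $V$ is a group, a *Cayley graph* has $N(u)=uS$ for a set $S=S^{-1}$ that does not contain the identity. There are at most $n^d$ Cayley graphs of degree at most $d$, and any two are at distance 1. We make no symmetry assumption on $J$ or $\theta$.

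## III. Classical structure learning by pattern search

A *pattern* is an injective partial map $\pi:V\to V$ without fixed points. It proposes at most one candidate neighbor for each vertex. In this section we reduce structure learning to a search for useful patterns.

### A. A local certificate

Fix $u\in V$. We predict $Z_u$ from the other variables and a constant feature $Z_*:=1$. For a vector $w$ indexed by $(V\setminus\{u\})\cup\{*\}$, define

$$L_u(w)=\frac1M\sum_{m=1}^M\Big[\ln\big(2\cosh(w\cdot Z^{(m)})\big)-Z_u^{(m)}\,w\cdot Z^{(m)}\Big],$$

$$c_u(w,v)=-\partial_vL_u(w)=\frac1M\sum_{m=1}^M\Big(Z_u^{(m)}-\tanh(w\cdot Z^{(m)})\Big)Z_v^{(m)}.$$

The function $L_u$ is convex and nonnegative, with $L_u(0)=\ln2$ and $\partial_v^2L_u\le1$. Also $|c_u|\le2$. Let $\bar L_u$ be the expectation of $L_u$. Let $w^\circ$ have entries $w^\circ_v=J_{uv}$ and $w^\circ_*=\theta_u$, so that the conditional mean of $Z_u$ given the other variables is $\tanh(w^\circ\cdot Z)$.

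Put

$$\Delta=\frac{\eta^2e^{-5\lambda}}{16},\qquad\gamma=\frac{\Delta}{2\lambda},$$

and fix a step size $0<\tau\le\gamma/3$. Note that $\gamma<1$ and $\lambda\le1/\tau$. Let $\mathcal E$ be the event that $|L_u(w)-\bar L_u(w)|<\Delta/4$ for all $u$ and all $w$ with $\|w\|_1\le1/\tau$. By Lemma 5 and a union bound over $u$, some $M=O(\tau^{-2}\log n)$ gives $\mathbb P[\mathcal E]\ge0.99$. The event is uniform in $w$, so the samples can be reused adaptively.

The next lemma uses the standard identifiability argument for logistic regression [5, 6].

**Lemma 1.** *Assume $\mathcal E$. Suppose that $\|w\|_1\le1/\tau$, that $w_vc_u(w,v)\ge0$ for all $v$, and that $|c_u(w,v)|\le\gamma$ for all $v\in N(u)\cup\{*\}$. Then $N(u)=\{v\in V\setminus\{u\}:|w_v|>\eta/2\}$.*

*Proof.* By convexity,

$$L_u(w)-L_u(w^\circ)\le\sum_vc_u(w,v)(w^\circ_v-w_v)\le\lambda\gamma=\Delta/2 .$$

Hence $\bar L_u(w)-\bar L_u(w^\circ)<\Delta$. With $\phi=\ln\cosh$, $x=w\cdot Z$ and $x^\circ=w^\circ\cdot Z$, we have

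$$\bar L_u(w)-\bar L_u(w^\circ)=\mathbb E\big[\phi(x)-\phi(x^\circ)-\phi'(x^\circ)(x-x^\circ)\big].$$

The integrand is nonnegative. Since $|x^\circ|\le\lambda$ and $\phi''\ge e^{-3\lambda}$ on $[-3\lambda/2,3\lambda/2]$, it is at least $\eta^2e^{-3\lambda}/8$ whenever $|x-x^\circ|\ge\eta/2$.

Suppose that $|w_v-J_{uv}|\ge\eta/2$ for some vertex $v\neq u$. Condition on all variables except $Z_v$. At least one value of $Z_v$ gives $|x-x^\circ|\ge\eta/2$, and each value has conditional probability at least $e^{-2\lambda}/2$. The expectation is then at least $\Delta$, a contradiction. Thus $|w_v-J_{uv}|<\eta/2$ for all $v$, and the claim follows. ∎

### B. Local fitting

Given a list $\pi_1,\dots,\pi_j$ of patterns, each vertex $u$ runs the following deterministic routine, a form of the stagewise Lasso [16]. Let $\tilde c_v$ be a fixed numerical approximation of $c_u(w,v)$ with error at most $\tau/8$.

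Start with $w=0$ and $A=\{*\}$. To *settle* means to apply the following moves to coordinates $v\in A$, in a fixed order of priority, until none applies.

- **Grow.** If $|\tilde c_v|\ge2\tau$, add $\tau\operatorname{sgn}(\tilde c_v)$ to $w_v$.
- **Shrink.** If $w_v\ne0$ and $\operatorname{sgn}(w_v)\tilde c_v<\tau/8$, subtract $\tau\operatorname{sgn}(w_v)$ from $w_v$.

Settle once. Then, for $i=1,\dots,j$, add $\pi_i(u)$ to $A$ if it is defined, and settle again. Call the result $w^u$, and put $\widehat N(u)=\{v\in V\setminus\{u\}:|w^u_v|>\eta/2\}$. The routine reads the samples only at the vertices $u,\pi_1(u),\dots,\pi_j(u)$.

**Lemma 2.** *For any list, vertex $u$ makes fewer than $3\tau^{-2}$ moves in total. Moreover $\|w^u\|_1\le1/\tau$, $\;w^u_vc_u(w^u,v)\ge0$ for all $v$, and $|c_u(w^u,*)|\le\gamma$.*

*Proof.* The potential $L_u(w)+\tau\|w\|_1$ starts at $\ln2$ and is nonnegative. A grow move changes it by at most $-\frac{15}8\tau^2+\frac12\tau^2+\tau^2=-\frac38\tau^2$. All entries of $w$ are multiples of $\tau$, so a shrink move changes it by at most $\frac14\tau^2+\frac12\tau^2-\tau^2=-\frac14\tau^2$. This proves the first two claims.

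At the end no shrink move applies and $w^u$ is supported on $A$, which gives the sign condition. No grow move applies either, so $|c_u(w^u,*)|<3\tau\le\gamma$. ∎

### C. Main result of the reduction

Let $\Pi$ be a known set of patterns. Relative to the current list, define the *score*

$$\operatorname{sc}(\pi)=\frac1n\sum_{u\in\operatorname{dom}\pi}c_u\big(w^u,\pi(u)\big)^2 .$$

For a parameter $\xi>0$, a call to a subroutine SEARCH is *correct* if it does one of the following:

- it returns a pattern $\pi\in\Pi$ with $\operatorname{sc}(\pi)\ge13\tau^2$;
- it returns "stop", and every $\pi\in\Pi$ has $\operatorname{sc}(\pi)\le\xi$.

> **Algorithm 1 (Structure learning by pattern search).**
> 1. Start with the empty list.
> 2. Call SEARCH. If it returns a pattern, append it to the list and repeat this step. Abort if the list grows longer than $3\tau^{-4}$.
> 3. Output the list. It determines $\widehat N(u)$ for every $u$.

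The algorithm stores only the list. The vectors $w^u$ are recomputed when they are needed. We say that a set of patterns *covers* $u$ if every neighbor of $u$ equals $\pi(u)$ for some $\pi$ in the set.

**Theorem 4.** *Assume $\mathcal E$, and assume that all calls to SEARCH are correct. Then Algorithm 1 does not abort. For any set of at most $s$ patterns from $\Pi$, at most $s\xi n/\gamma^2$ of the vertices that it covers have $\widehat N(u)\ne N(u)$.*

*Proof.* Suppose that SEARCH returns $\pi$. Let $f$ be the fraction of vertices with $|c_u(w^u,\pi(u))|\ge3\tau$. Then $13\tau^2\le9\tau^2+4f$, so $f\ge\tau^2$. Each of these vertices makes at least one further move when $\pi$ is appended. By Lemma 2 there are fewer than $3n\tau^{-2}$ moves in total. Hence fewer than $3\tau^{-4}$ patterns are appended.

At the end, let $u$ be a covered vertex with $\widehat N(u)\ne N(u)$. By Lemmas 1 and 2, $|c_u(w^u,\pi(u))|>\gamma$ for one of the $s$ patterns $\pi$. Each pattern has score at most $\xi$, so it accounts for at most $\xi n/\gamma^2$ such vertices. ∎

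## IV. Quantum structure learning for arbitrary graph families

### A. Quantum data input

One quantum state encodes the scores of all patterns. For a pattern $\pi$, let $T_\pi=\sum_{u\in\operatorname{dom}\pi}|u\rangle\langle\pi(u)|$. Since $\pi$ is injective, $\|T_\pi\|\le1$.

**Lemma 3.** *Given a list of $j$ patterns, $O((j+1)M)$ queries prepare a state $|\Xi\rangle$ such that, for every pattern $\pi$,*

$$\langle\Xi|\,T_\pi\otimes|0\rangle\langle1|\otimes I\,|\Xi\rangle=\operatorname{sc}(\pi)/8. \tag{1}$$

*If the listed patterns are computable in time $\mathrm{polylog}(n)$, the preparation uses $\mathrm{poly}(j,M,1/\tau,\log n)$ gates for inverse-polynomial precision.*

*Proof.* Let $R_{m,u}=\frac12\big(Z_u^{(m)}-\tanh(w^u\cdot Z^{(m)})\big)\in[-1,1]$, and define the unit vectors

$$|\mathrm r_u\rangle=\frac1{\sqrt M}\sum_m|m\rangle\Big(R_{m,u}|0\rangle+\sqrt{1-R_{m,u}^2}\,|1\rangle\Big),\qquad|\mathrm z_u\rangle=\frac1{\sqrt M}\sum_mZ_u^{(m)}|m\rangle|0\rangle .$$

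Then $\langle\mathrm r_u|\mathrm z_v\rangle=c_u(w^u,v)/2$ for $v\ne u$. Therefore

$$|\Xi\rangle=\frac1{\sqrt{2n}}\sum_{u\in V}|u\rangle\Big(|0\rangle|\mathrm r_u\rangle^{\otimes2}+|1\rangle|\mathrm z_u\rangle^{\otimes2}\Big)$$

satisfies Eq. (1). To prepare it, work in superposition over $u$. Read all $M$ samples at $u,\pi_1(u),\dots,\pi_j(u)$ and run the local routine reversibly. Prepare the remaining registers by controlled rotations, and then undo the routine and the queries. ∎

### B. Main result for arbitrary families

**Theorem 5.** *Let $\mathcal G$ be a known family of graphs on $V$ of degree at most $d$. Consider $(\lambda,\eta)$-Ising models whose graph $G$ lies in $\mathcal G$. The task is to output $\widehat G\in\mathcal G$ with $\operatorname{dist}(\widehat G,G)\le\epsilon$.*

1. *A quantum algorithm solves the task with $O(\log n)$ samples and $O\big((1+h_{\epsilon/8}(\mathcal G))^2\log n\big)$ queries.*
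2. *Every quantum algorithm with $M$ samples needs at least $(h_{2\epsilon}(\mathcal G)-1)/\log(nM+1)$ queries.*

*In particular, for any known finite group, Cayley graphs are recovered exactly with $O(\log^3n)$ queries.*

*Proof.* (1) Write $h=h_{\epsilon/8}(\mathcal G)$. Let $\mathcal G'$ be a maximal subfamily with pairwise distances greater than $\epsilon/8$. Then $|\mathcal G'|\le2^h$, and some $G'\in\mathcal G'$ has $\operatorname{dist}(G,G')\le\epsilon/8$.

Split every graph of $\mathcal G'$ into at most $s=2d$ matchings by greedy edge coloring. A matching is a pattern that sends each matched vertex to its partner. Let $\Pi$ consist of all these patterns, so that $|\Pi|\le2d\cdot2^h$. Set $\xi=\epsilon\gamma^2/(8s)$ and $\tau=\sqrt{\xi/26}$.

For $\pi\in\Pi$ define

$$A_\pi=\tfrac12\big(I+T_\pi\otimes|0\rangle\langle1|\otimes I+T_\pi^\dagger\otimes|1\rangle\langle0|\otimes I\big).$$

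Then $0\le A_\pi\le I$, and $\langle\Xi|A_\pi|\Xi\rangle=\frac12+\operatorname{sc}(\pi)/8$ by Eq. (1). Apply threshold search (Lemma 6) with threshold $\frac12+\xi/8$, accuracy $\xi/16$ and failure probability $\tau^4/1000$. It either finds a pattern of score greater than $\xi/2=13\tau^2$, or reports that all scores are at most $\xi$. This implements SEARCH with $O((1+h)^2)$ copies of $|\Xi\rangle$. There are $O(1)$ calls, and each copy costs $O(\log n)$ queries.

The matchings of $G'$ cover all but $\epsilon n/8$ vertices. By Theorem 4, $\widehat N(u)=N(u)$ for all but $\epsilon n/4$ vertices.

Finally, compute $\widehat N(u)$ at $O(1+h)$ random vertices. By Hoeffding's inequality, with probability $0.99$ this estimates the disagreement of $\widehat N$ with every graph in $\mathcal G'$ to within $\epsilon/16$. Output the graph $\widehat G$ with the smallest estimate. Since $G'$ disagrees with $\widehat N$ on a fraction at most $3\epsilon/8$, the graph $\widehat G$ does so on a fraction at most $\epsilon/2$. Hence $\operatorname{dist}(\widehat G,G)\le3\epsilon/4$. The total failure probability is below $1/3$.

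(2) We use the dimension argument of Ref. [17]. Take $2^{h_{2\epsilon}(\mathcal G)}$ graphs with pairwise distances greater than $2\epsilon$, and give every edge the coupling $\eta$. A successful output identifies the true graph among them.

By Lemma 7, the final states of a $T$-query algorithm, over all sample tables, lie in one subspace of dimension at most $(nM+1)^T$. Let $P$ project onto it. The averaged final state $\rho_G$ satisfies $\rho_G\le P$. If $\{E_G\}$ is the identifying measurement, then

$$\tfrac23\,2^{h_{2\epsilon}(\mathcal G)}\le\sum_G\operatorname{tr}(E_G\rho_G)\le\operatorname{tr}P\le(nM+1)^T .\qquad∎$$

## V. Quantum structure learning on abelian groups

For an abelian group, the translations are diagonal in a common basis. We can therefore measure $|\Xi\rangle$ first and search classically afterwards.

### A. Finding a large Fourier coefficient

Let $\Gamma$ be a finite abelian group, written additively. Suppose we are given a chain of subgroups $0=H_0\le\dots\le H_\ell=\Gamma$ whose indices are at most $B$. A *sample* in this subsection is a pair $(\chi,b)$, where $\chi$ is a character of $\Gamma$ and $b\in\mathbb C$ has $|b|\le1$.

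The following lemma uses the collision step of BKW [15], and products of samples as in Ref. [18]. Kalai, Mansour and Verbin [19] used BKW to learn parities agnostically under arbitrary distributions, with a hypothesis that need not be a parity. We need an actual group element. We obtain one by discarding rare buckets, which makes each collision step approximately reversible.

**Lemma 4.** *Let $F(g)=\mathbb E[b\chi(g)]$ for an arbitrary distribution of samples. Suppose that $\max_g|F(g)|\ge\beta$, where $\beta\in(0,1]$, and let $K\ge(4/\beta)^{2^\ell}$. A classical algorithm that draws from the distribution finds, with probability at least $1-\delta$, an element $g$ with $|F(g)|\ge K^{-2}$. Its run time is $\mathrm{poly}(B,K,\log|\Gamma|,\log(1/\delta))$.*

*Proof.* Put

$$t=\Big\lceil\frac{\log(4B)}{\log K}\Big\rceil,\qquad\beta_0=\beta^t,\qquad\beta_i=\frac{\beta_{i-1}^2}4,\qquad\omega=\frac{\beta_\ell}4,\qquad\kappa=\frac\omega{4B}.$$

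We have $4B\le K^t\le4BK$ and $\omega=(\beta^t/4)^{2^\ell}\ge K^{-t}$. Hence $\kappa\ge K^{-2t}\ge(4BK)^{-2}$.

Let $\mathcal P_0$ be the law of the componentwise product of $t$ independent samples. Its coefficient function is $F_0=F^t$. It suffices to find $g$ with $|F_0(g)|\ge\kappa$.

*The distributions.* We construct distributions $\mathcal P_i$ whose characters are trivial on $H_i$. Write $F_i$ for their coefficient functions.

The *bucket* of $(\chi,b)\sim\mathcal P_{i-1}$ is the restriction $y=\chi|_{H_i}$. It takes at most $B$ values, with probabilities $p_y$. By sampling, find a set $\mathcal Y_i$ with

$$\{y:p_y\ge2\omega/B\}\subseteq\mathcal Y_i\subseteq\{y:p_y\ge\omega/B\}.$$

To sample from $\mathcal P_i$, draw $(\chi,b)\sim\mathcal P_{i-1}$. If its bucket is outside $\mathcal Y_i$, output $(1,0)$. Otherwise draw an independent $(\chi',b')\sim\mathcal P_{i-1}$ conditioned on the same bucket, and output $(\chi\overline{\chi'},b\overline{b'})$. With $\nu_y(g)=\mathbb E_{\mathcal P_{i-1}}[b\chi(g)\mathbf 1\{\chi|_{H_i}=y\}]$, we get

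$$F_i(g)=\sum_{y\in\mathcal Y_i}\frac{|\nu_y(g)|^2}{p_y}. \tag{2}$$

*Large coefficients survive.* The discarded buckets have total probability at most $2\omega\le\beta_{i-1}/2$. If $|F_{i-1}(g)|\ge\beta_{i-1}$, then Eq. (2) and the Cauchy–Schwarz inequality give

$$F_i(g)\ge\Big|\sum_{y\in\mathcal Y_i}\nu_y(g)\Big|^2\ge(\beta_{i-1}/2)^2=\beta_i .$$

The function $F_\ell$ is constant because $H_\ell=\Gamma$. Hence $F_\ell(0)\ge\beta_\ell\ge\kappa$.

*Large coefficients lift back.* For $x\in H_i$ we have $F_{i-1}(g+x)=\sum_yy(x)\nu_y(g)$. Equation (2) and Parseval's identity on $H_i$ give

$$F_i(g)\le\frac B\omega\sum_y|\nu_y(g)|^2=\frac B\omega\,\mathbb E_{x\in H_i}|F_{i-1}(g+x)|^2 .$$

So $|F_i(g)|\ge\kappa$ implies that $|F_{i-1}(g+x)|\ge\sqrt{\kappa\omega/B}=2\kappa$ for some $x\in H_i$. This value depends only on the coset $x+H_{i-1}$. Estimate the at most $B$ values to within $\kappa/2$, and choose the one of largest modulus. We obtain $g'$ with $|F_{i-1}(g')|\ge\kappa$. Starting from $g=0$ at level $\ell$, we reach level 0 with the desired element.

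*Run time.* To produce $Q$ independent samples from $\mathcal P_i$, draw $Q$ first members from $\mathcal P_{i-1}$, and a separate pool of $2Q$ samples. Pair each retained first member with the next unused pool element in its bucket. With an infinite pool this would be exact. Every retained bucket has $p_y\ge\omega/B$. By Chernoff bounds, the finite pool suffices except with probability $2Be^{-\Omega(Q\omega/B)}$.

Thus a batch of $Q$ samples at any level costs at most $3^\ell Q\le KQ$ samples from $\mathcal P_0$. We need $O(\ell)$ fresh batches, and $Q=O(\kappa^{-2}\log(B\ell/\delta))$ suffices for all the estimates. ∎

### B. Main result for abelian Cayley graphs

**Theorem 6.** *There is a constant $K_0=K_0(\lambda,\eta)$ with the following property. Let $V$ be an abelian group of order $n$, given as a product of cyclic groups, and let $K_0\le K\le2^{\sqrt{\log n}}$. If the graph of a $(\lambda,\eta)$-Ising model is a Cayley graph of $V$, then its connection set $S$ can be found with*

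- *$O(K^2\log n)$ samples,*
- *$O(K^{14}\log^2n)$ queries and $\mathrm{poly}(K,\log n)$ quantum gates,*
- *classical time $n^{O(1/\log\log K)}$, with an absolute constant in the exponent.*

Taking $K=2^{\sqrt{\log n}}$ gives total time $n^{O(1/\log\log n)}$. Taking $K=\log n$ gives polylogarithmic quantum resources and time $n^{o(1)}$. A large constant $K$ gives $O(\log n)$ samples, $O(\log^2n)$ queries and time $n^c$, for any fixed $c>0$.

*Proof.* Let $a=\lfloor\frac14\log\log K\rfloor$. If $K_0$ is large, then $2\le2^a\le n^{1/a}$ and $K\le n^{1/a}$.

*The patterns.* Write $V=\prod_i\mathbb Z_{m_i}$. Replace every $m_i>n^{1/a}$ by the least power of two that is at least $m_i$, and call the resulting group $\Gamma$. Fewer than $a$ factors are affected, so $|\Gamma|\le2^an\le n^{1+1/a}$. Every prime divisor of $|\Gamma|$ is at most $n^{1/a}$. Take a composition series of $\Gamma$, and merge consecutive steps until the index reaches $n^{1/a}$. This gives a chain with $B=n^{2/a}$ and $\ell\le a+2$.

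Regard $V$ as a subset of $\Gamma$, using the representatives $0,\dots,m_i-1$. For $g\in\Gamma\setminus\{0\}$, let $\pi_g(u)=u+g$, computed in $\Gamma$ and defined when the result lies in $V$. Let $\Pi$ consist of these patterns. A difference $g_i$ modulo $m_i$ corresponds to the integer difference $g_i$ or $g_i-m_i$. Hence there is a set of at most $s=2^ad$ patterns that covers every vertex.

Set

$$\tau=1/K,\qquad\xi=\frac{\gamma^2}{10s},\qquad\beta=\frac\xi{32}.$$

We have $2^\ell\log(4/\beta)=O((\log K)^{1/4}\log\log K)$. For large $K_0$ it follows that $K\ge(4/\beta)^{2^\ell}$, that $\tau\le\gamma/3$, and that $K^{-2}\le\xi/4$.

*The measurement.* Measure the first register of $|\Xi\rangle$ in the Fourier basis $|\chi\rangle\propto\sum_{u\in\Gamma}\chi(u)|u\rangle$. In this basis the shift $\sum_{u\in\Gamma}|u\rangle\langle u+g|$ has eigenvalue $\chi(g)$. Measure the flag qubit with the Pauli operator $\mathsf X$ or $\mathsf Y$, chosen uniformly. Let $b$ be the outcome in the first case, and $i$ times the outcome in the second. Since $|0\rangle\langle1|=(\mathsf X+i\mathsf Y)/2$ and the state is supported on $V$, Eq. (1) gives

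$$\mathbb E[b\chi(g)]=\operatorname{sc}(\pi_g)/8\qquad(g\ne0).$$

Store $O(K^4\log n)$ outcomes, and let $\widehat F(g)$ be the empirical mean of $b\chi(g)$. By Hoeffding's inequality, except with probability $1/n$,

$$|\widehat F(g)-\operatorname{sc}(\pi_g)/8|\le K^{-2}/4\qquad\text{for all }g\ne0. \tag{3}$$

*The search.* We must exclude $g=0$, so we use the following distribution. With probability $1/2$, draw a uniformly random stored outcome. Otherwise draw a uniformly random character and set $b=-\widehat F(0)$. Its coefficient function is $F(0)=0$ and $F(g)=\widehat F(g)/2$ for $g\ne0$.

Run Lemma 4 on this distribution with $\delta=1/n$, for at most its stated time. If it produces $g$, compute $F(g)$ from the stored outcomes. Return $\pi_g$ if $|F(g)|\ge K^{-2}$. In every other case return "stop".

By Eq. (3), a returned pattern has score at least $14K^{-2}>13\tau^2$. Conversely, suppose that some pattern has score greater than $\xi$. Then $\max|F|\ge\frac12(\xi/8-K^{-2}/4)\ge\beta$, so Lemma 4 applies and a pattern is returned. Each call to SEARCH is therefore correct except with probability $2/n$.

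There are $O(K^4)=o(n)$ calls. By Theorem 4, $\widehat N(u)=u+S$ for at least $90\%$ of the vertices. We recover $S$ as the most frequent value of $\widehat N(u)-u$ over a constant number of random vertices.

*Resources.* We use $M=O(K^2\log n)$ samples. Each call takes $O(K^4\log n)$ copies of $|\Xi\rangle$, and each copy costs $O(K^4M)$ queries. The gate count follows from Lemma 3 and the abelian quantum Fourier transform, both at inverse-polynomial precision. The classical time is $\mathrm{poly}(B,K,\log n)=n^{O(1/a)}$. ∎

## VI. Lower bounds

All the bounds in this section hold for any number $M$ of samples.

### A. Classical algorithms

**Theorem 7.** *A randomized classical algorithm that learns Cayley graphs of $(\lambda,\eta)$-Ising models needs $\Omega(\sqrt n)$ queries for $V=\mathbb Z_2^k$. If $\lambda\ge2\eta$, it needs $\Omega(\sqrt{n/\log n})$ queries for $V=\mathbb Z_n$ with $n$ prime.*

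*Proof.* Choose $g\ne0$ uniformly. Take $S=\{g,-g\}$, all couplings equal to $\eta$, and no fields. We compare with the *null* experiment, in which the table consists of independent uniform signs. Fix a transcript with $q\le n$ queries. Its output is correct for at most two values of $g$.

For $\mathbb Z_2^k$ the graph is a matching. For all but $q^2$ values of $g$, no two queried vertices are adjacent. The transcript then has the same probability as in the null experiment. Averaging over null transcripts, the error probability is at least $1-(q^2+2)/(n-1)$.

For $\mathbb Z_n$ the graph is a cycle. Put $\rho=\tanh\eta$. Consider $j$ sites of one sample, in cyclic order and with gaps $l_1,\dots,l_j$. Their joint law is

$$2^{-j}(1+\rho^n)^{-1}\prod_{i=1}^j(1+\rho^{l_i}z_iz_{i+1}),\qquad z_{j+1}=z_1 .$$

For all but $q^2L$ values of $g$, distinct queried vertices are at graph distance greater than $L$. The transcript then has at least $(1-\rho^L)^{2q}$ times its null probability. This factor exceeds $0.99$ for some $L=O(\log n)$. The error probability is thus at least $0.99\,\big(1-(q^2L+2)/(n-1)\big)$. ∎

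### B. Quantum run time

In LPN with dimension $k$ and bias $\rho$, one must find $\mathbf s\in\mathbb Z_2^k$ from independent classical examples $(\mathbf a,y)$. Here $\mathbf a$ is uniform, $y\in\{-1,1\}$, and $\mathbb E[y\mid\mathbf a]=\rho(-1)^{\mathbf a\cdot\mathbf s}$. For constant $\rho<1$, BKW takes time $2^{O(k/\log k)}$ [15]. We know of no quantum algorithm with run time $2^{o(k/\log k)}$.

A reduction has to answer superposition queries to an exponentially large table, using only a few classical examples. We construct a table whose Fourier spectrum comes from the examples. We then show that it is indistinguishable from an Ising table, by an analytic form of Zhandry's small-range argument [20].

**Theorem 8.** *Fix $\rho\in(0,1)$, and let $\lambda=\eta=\operatorname{artanh}(e^{-1}\sinh\rho)$. Suppose that a quantum algorithm learns Cayley graphs of $(\lambda,\eta)$-Ising models on $\mathbb Z_2^{k+1}$ in time $T$. Then a quantum algorithm solves LPN with dimension $k$ and bias $\rho$ in time $\mathrm{poly}(T,k)$, with probability at least $0.6$. In particular, $T=n^{o(1/\log\log n)}$ would give time $2^{o(k/\log k)}$ for LPN.*

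*Proof.* We stop the learner after $T$ steps on every table, and we may assume that $\log M\le T$. Put $g=(\mathbf s,1)$. An example defines the character $\chi(\mathbf v,c)=(-1)^{\mathbf a\cdot\mathbf v}y^c$ of $\mathbb Z_2^{k+1}$. The mean $\mathbb E\chi(u)$ equals $1$ at $u=0$, equals $\rho$ at $u=g$, and vanishes elsewhere.

*The table.* Take $Q$ examples with characters $\chi_1,\dots,\chi_Q$, and independent uniform signs $\zeta_{i,m}$. Define

$$Y_{m,u}=Q^{-1/2}\sum_{i=1}^Q\zeta_{i,m}\chi_i(u).$$

Given $Y$, choose the entries $Z_u^{(m)}$ independently with means $\sin Y_{m,u}$.

By Lemma 7, the learner's output distribution depends only on the $2T$-wise marginals of the table. So the sign vectors for different $m$, and the random thresholds for different positions, need only be $2T$-wise independent. Random polynomials over finite fields provide them, and $\mathrm{poly}(T,k)$ bits of precision make the rounding error negligible. A query can thus be answered in time $\mathrm{poly}(Q,T,k)$.

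*The Gaussian limit.* Replace $Y$ by a centered Gaussian field with the same covariance. The pairs $(Y_{m,u},Y_{m,u+g})$ are then independent of one another, with unit variances and correlation $\rho$. The resulting pairs of signs have mean zero and

$$\mathbb E\big[Z_u^{(m)}Z_{u+g}^{(m)}\big]=\tfrac12\big(e^{-(1-\rho)}-e^{-(1+\rho)}\big)=\tanh\eta .$$

This table consists exactly of independent samples of an Ising model with $S=\{g\}$. On it, the learner outputs $\{g\}$ with probability at least $2/3$. It remains to show that a polynomial $Q$ is nearly as good.

*Analytic dependence on $1/Q$.* Let $U$ be a set of at most $2T$ positions. For $\alpha\in\{-1,1\}^U$, put

$$W_\alpha=\sum_{(m,u)\in U}\alpha_{m,u}\,\zeta_{1,m}\,\chi_1(u).$$

This variable is symmetric, with $|W_\alpha|\le2T$ and $\mathbb EW_\alpha^2\le(1+\rho)|U|\le4T$. Define the entire function $\varphi_\alpha(x)=\mathbb E\cos(W_\alpha\sqrt x)$. Expanding the sines into exponentials gives

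$$\mathbb E\prod_{(m,u)\in U}Z_u^{(m)}=(2i)^{-|U|}\sum_\alpha\Big(\prod_{(m,u)\in U}\alpha_{m,u}\Big)\,\varphi_\alpha(x)^{1/x}\qquad\text{at }x=1/Q. \tag{4}$$

For complex $x$ with $|x|\le R:=1/(8T^2)$, we have $|\varphi_\alpha(x)-1|\le|x|\,\mathbb EW_\alpha^2\le1/2$. Hence $|\ln\varphi_\alpha(x)|\le8T|x|$. So $\varphi_\alpha(x)^{1/x}:=\exp(x^{-1}\ln\varphi_\alpha(x))$ is analytic on this disc and bounded by $e^{8T}$. Its value at zero is $\exp(-\mathbb EW_\alpha^2/2)$, so Eq. (4) at $x=0$ gives the moment of the Gaussian table.

By Lemma 7, the probability of the output $\{g\}$ is a combination of at most $(nM+1)^{2T}$ such moments, with coefficients in $[-1,1]$. It therefore equals $f(1/Q)$ for a function $f$ that is analytic on the disc and satisfies

$$|f|\le\Lambda:=e^{8T}(nM+1)^{2T},\qquad f(0)\ge2/3 .$$

*Polynomial approximation.* Let $P$ be the Taylor polynomial of $f$ of degree $D=\lceil\log(100\Lambda)\rceil$. Cauchy's estimates give $|P-f|\le\Lambda2^{-D}\le0.01$ for $|x|\le R/2$. Put $Q_0=4D^2$, which is at least $2/R$. Since $f(1/Q)$ is a probability, $|P(1/Q)|\le1.01$ for every integer $Q\ge Q_0$.

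Let $\|\cdot\|$ be the supremum norm on $[0,1/Q_0]$. Markov's inequality for polynomials gives $\|P'\|\le2D^2Q_0\|P\|$. Every point of the interval is within $Q_0^{-2}$ of some $1/Q$ with $Q\ge Q_0$. Hence $\|P\|\le1.01+\|P\|/2$, so $\|P\|\le2.02$ and $\|P'\|\le17D^4$.

For $Q=1700D^4$ we obtain $f(1/Q)\ge f(0)-0.02$. Since $D=\mathrm{poly}(T,k)$, the theorem follows. ∎

### C. Three-body interactions

Let $V=\mathbb Z_3^k$ and $\eta>0$. For $g\ne0$, consider the 3-wise MRF

$$\mathbb P[Z=z]\propto\exp\Big(\eta\sum_{C\in V/\langle g\rangle}\ \prod_{u\in C}z_u\Big). \tag{5}$$

It is translation invariant, has width $\eta$, and is $\eta$-identifiable in the sense of Refs. [5, 7]. Its graph is the Cayley graph with $S=\{g,-g\}$. The following proof combines the orthogonality used in Ref. [13] with a semi-classical hybrid argument as in Ref. [21].

**Theorem 9.** *A quantum algorithm that finds $\{g,-g\}$ for all the models in Eq. (5) needs $\Omega(n^{1/3})$ queries.*

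*Proof.* We regard states as vector-valued functions of the table $z$. Let $\|\cdot\|_g$ be the $L^2$ norm when the table is drawn from the model, and let $\|\cdot\|_0$ be the $L^2$ norm for a uniform table. For a set $D$ of positions, let $z_D$ be the corresponding monomial.

A *block* consists of the three positions of one coset in one sample. Call $D$ *free* if it contains at most one position of each block. The blocks are independent, and within a block all moments of order one and two vanish. The symmetric difference of two distinct free sets meets some block in one or two positions. So the free monomials are orthonormal under both distributions, and the two norms agree on their span.

Write the algorithm as $\Psi_t=U_tO\Psi_{t-1}$, where $O$ is the query. Then $\Psi_t$ has degree at most $t$ in $z$ and does not depend on $g$. Let $Q_g$ project onto the components with monomial $z_D$ and queried position $p$ such that $D$ contains a position other than $p$ in the block of $p$. It is an orthogonal projection for $\|\cdot\|_0$. Define

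$$\Phi_0=\Psi_0,\qquad\Phi_t=U_tO(I-Q_g)\Phi_{t-1}.$$

By induction, $\Phi_t$ contains only free monomials, and so does $Q_g\Phi_t$.

The difference $E_t=\Psi_t-\Phi_t$ satisfies

$$E_t=U_tO\,(E_{t-1}+Q_g\Phi_{t-1})=U_tO\,\big((I-Q_g)E_{t-1}+Q_g\Psi_{t-1}\big).$$

The operator $U_tO$ is unitary for each $z$. The first expression therefore shows that, in both norms,

$$\|E_T\|\le e_g:=\sum_{t<T}\|Q_g\Phi_t\|_0 .$$

The second expression gives $\|E_t\|_0^2=\|E_{t-1}\|_0^2-\|Q_gE_{t-1}\|_0^2+\|Q_g\Psi_{t-1}\|_0^2$. Summing over $t$ yields $\sum_{t<T}\|Q_gE_t\|_0^2\le\sum_{t<T}\|Q_g\Psi_t\|_0^2$. Since $\Phi_t=\Psi_t-E_t$, it follows that

$$e_g^2\le4T\sum_{t<T}\|Q_g\Psi_t\|_0^2 .$$

Choose $g\ne0$ uniformly. Two distinct positions share a block with probability at most $2/(n-1)$. Hence $\mathbb E_g\|Q_g\Psi_t\|_0^2\le2t/(n-1)$, and $\mathbb E_ge_g^2\le4T^3/(n-1)$.

Let $P_g$ project onto the output $\{g,-g\}$. The two norms agree on $P_g\Phi_T$, so

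$$\sqrt{2/3}\le\|P_g\Psi_T\|_g\le\|P_g\Psi_T\|_0+2e_g .$$

Finally, $\mathbb E_g\|P_g\Psi_T\|_0^2\le2/(n-1)$. Averaging over $g$ gives $\sqrt{2/3}\le(\sqrt2+4T^{3/2})/\sqrt{n-1}$. ∎

## VII. Discussion and conclusion

For Ising models with constant parameters and polynomially many samples, the quantum query complexity of structure learning is controlled by the metric entropy of the graph family. The upper and lower bounds differ by a square, logarithmic factors and a constant change of scale. Theorems 7 and 9 show that no such principle holds for classical algorithms or for 3-wise MRFs. In both cases a family of entropy $O(\log n)$ requires polynomially many queries.

For abelian Cayley graphs the speedup is superpolynomial in time as well, and this separation needs no complexity assumption. Theorem 8 gives evidence that our run time cannot be improved to a polylogarithm, or even to $n^{o(1/\log\log n)}$.

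The results have limits. As in Ref. [7], the cost of building the sample oracle is not counted, and loading the table into a quantum RAM takes at least linear time. The constants depend at least exponentially on $\lambda$ and have not been optimized. For the family of all bounded-degree graphs the entropy is $\Theta(n\log n)$, and Theorem 5 gives no speedup.

Three questions remain open. Can the square in Theorem 5 be removed? What is the exact query exponent for the models in Eq. (5)? Does the exponential advantage return for higher-order MRFs with generic external fields, which destroy the exact pairwise independence used in Theorem 9?

## Appendix: Quoted results

**Lemma 5 (Uniform convergence on an $\ell_1$ ball [22, Ch. 26]).** *Let $(X,y)$ be random, with $X\in[-1,1]^n$, and let $R\ge1$. Suppose that the loss $l(x,y)$ is 2-Lipschitz in $x$ and that $|l(0,y)|\le1$. With probability at least $1-\delta$ over $M$ independent samples, the empirical and true means of $l(w\cdot X,y)$ differ by $O\big(R\sqrt{\log(2n/\delta)/M}\big)$, simultaneously for all $\|w\|_1\le R$.*

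**Lemma 6 (Quantum threshold search [23, Theorem 1.1]).** *Let $0\le A_1,\dots,A_m\le I$ be known observables, let $\theta\in[0,1]$, and let $0<\varepsilon,\delta<1/2$. Given*

$$O\big((\log^2m+\log(1/\delta))\log(1/\delta)/\varepsilon^2\big)$$

*copies of a state $\rho$, a quantum algorithm either outputs an index $j$ with $\operatorname{tr}(\rho A_j)>\theta-\varepsilon$, or reports that $\operatorname{tr}(\rho A_i)\le\theta$ for all $i$. Its output is false with probability at most $\delta$.*

**Lemma 7 (Polynomial method [24]).** *After $T$ queries to a table $z$ of signs, the state of a quantum algorithm with deferred measurements is $\sum_{|D|\le T}z_D\psi_D$, where the vectors $\psi_D$ do not depend on $z$. Consequently, the probability of any output event is a multilinear polynomial in $z$ of degree at most $2T$, with coefficients in $[-1,1]$.*
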